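# How Many Pixels Make a Shortcut? Sharp Limits on Minimum Variance Feature Learning With Label Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chidambaram and Ge showed that linear models trained with label smoothing or Mixup discard high variance features whenever a zero variance feature is available, even if it is a single pixel. We determine how far this extends to label augmentations that mix images through a mask, such as CutMix. Among schemes that label by area and mix all pixels equally on average, the single pixel statement holds only for Mixup. We then find, up to constant factors, how many zero variance pixels are needed to take over the model when the rest of the image predicts the label with variance $v$. The answer is $\sqrt{\log(1/v)/v}$ for CutMix squares that wrap around the image border, $v^{-2/3}$ for discs, and $1/v$ for random subsets of pixels. Discs attain the largest possible order among masks of bounded perimeter, and random subsets attain it among all masks. The thresholds hold for the exact cross-entropy loss, for approximate minimizers, and for nonlinear additive models. The proofs connect feature learning to geometric discrepancy, and the logarithm for CutMix is the one in Roth's theorem.

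## 1 Introduction

Chidambaram and Ge (2025) gave a common explanation for the behavior of label smoothing and Mixup (Zhang et al., 2018). Soft labels make a finite logit optimal, so fluctuation around that logit is penalized and the model turns to its least variable feature. They illustrated the danger by writing the label into one input value of every training image. Logistic regression trained with either method relied on that value and failed at test time.

Their paper lists CutMix (Yun et al., 2019) among the descendants of these methods, but does not analyze it. CutMix pastes a square from one image into another and mixes the labels in proportion to area. Its labels are soft, so it also penalizes variance. However, a pixel that reveals the original label does not reveal the mixed label, since it only reports which image it came from. To predict the mixed label, a set of such pixels has to estimate the area of the square. We show that this estimation problem decides which feature is learned.

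### 1.1 Main Contributions

Our results can be read as follows:

> *Under masked mixing, a zero variance feature takes over the model only if it has enough pixels to measure the mask as accurately as the rest of the image predicts the label.*

Section 3.1 extends the minimum variance principle to masks and shows that its original form characterizes Mixup. Section 3.2 proves lower bounds for every placement of the zero variance pixels and constructs placements that match them. For an image with $d$ pixels, each with noise-to-signal ratio $\sigma$, put $v=\sigma^2/d$. The orders of the thresholds are:

| Augmentation | Pixels needed | For large constant $\sigma$ | Largest possible among |
|---|---|---|---|
| Label smoothing, Mixup (known, linear models) | $1$ | $1$ | |
| Squares (periodic CutMix) | $\sqrt{\log(1/v)/v}$ | $\sqrt{d\log d}$ | |
| Discs | $v^{-2/3}$ | $d^{2/3}$ | masks of bounded perimeter |
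| Random subsets | $1/v$ | $d$ | all masks |

Placement also matters. Under square masks, $O(\sqrt{d\log d})$ scattered pixels can control the prediction, while a solid block covering a small constant fraction of the image cannot.

### 1.2 Related Work

**Label augmentation.** Our starting point is the Jensen gap argument of Chidambaram and Ge (2025). Beck, Bar Sinai and Levi (2026) relate logit regularization, including label smoothing, to Fisher's discriminant. Chidambaram et al. (2023) and Zou et al. (2023) study feature learning under Mixup in multi-view models.

**Masked mixing.** Park et al. (2022) show that the second moments of the mask determine the regularizer in a quadratic approximation of the loss. Oh and Yun (2023) show that masking can move a linear classifier away from the Bayes boundary. The closest result is that of Oh and Yun (2024), who prove that CutMix with random subsets makes a two-layer convolutional network learn all patches nearly evenly. Wu et al. (2023) study shortcuts of one or a few pixels empirically.

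**Discrepancy.** How well $s$ points can estimate areas is a classical question. The optimal mean squared error has order $\log s/s^2$ for boxes, with the lower bound due to Roth (1954), and order $s^{-3/2}$ for discs (Beck and Chen, 1987; Montgomery, 1994). Ruzsa (1993) compares squares with rectangles. From this literature we borrow Fibonacci lattices, jittered sampling, averaged Fourier decay, and multiscale test functions for weighted point sets. The last go back to Roth, Bykovskii and Temlyakov (see Dũng et al., 2018, Chapter 8).

## 2 Preliminaries

**Notation.** We divide the torus $\mathbb T^2=\mathbb R^2/\mathbb Z^2$ into $d=n^2$ square pixels with centers $p_1,\dots,p_d$. For a vector $x$, $x_S$ is its restriction to $S$, $\|x\|$ is its Euclidean norm, and $\bar x$ is the average of its entries. We write $\|\cdot\|_q$ for $L^q$ norms and $e(z)=e^{2\pi\mathrm iz}$. A sufficiently large constant $K$ is fixed throughout. The positive constants $c,C,v_0$ depend only on $K$, and $c,C$ may change from line to line.

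**Mixing schemes.** A scheme is a distribution over pairs $(\lambda,M)\in[0,1]\times[0,1]^d$, drawn independently of the data. From independent examples $(X,Y)$ and $(X',Y')$ with labels in $\{\pm1\}$, it produces the input and label
$$Z_i=M_iX_i+(1-M_i)X_i',\qquad T=\lambda Y+(1-\lambda)Y'.$$

**Definition 2.1 (Regular Scheme).** With uniform labels, a scheme is *regular* if
$$\mathbb E[M_i\mid\lambda]=\lambda\ \text{ for all } i,\qquad \mathbb E(\bar M-\lambda)^2\le K/d,\qquad \mathbb E\big[|T|(1-|T|)\big]\ge 1/K.$$

The first condition favors no pixel, and the second says that labels are assigned by area. The third keeps $\lambda$ from concentrating on $\{0,\frac12,1\}$. Mixup is the case $M_i=\lambda$ for all $i$.

A random set $B\subseteq\mathbb T^2$ defines a scheme by $M_i=1_B(p_i)$ and $\lambda=\operatorname{area}(B)$. It has *bounded perimeter* if $\partial B$ always lies in a curve of length at most $K$. With $u$ uniform on $\mathbb T^2$ and $r$ independent of $u$, we study three schemes, whose regularity is checked in Appendix A.1.

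- **Squares.** $B=u+[0,r)^2$, where $r$ has density $2r$ on $[0,1]$. This is CutMix with uniform $\lambda$, except that the square wraps around the border instead of being clipped.
- **Discs.** $B$ is the disc with center $u$ and radius $r$, where $r$ has density $8r$ on $[0,\frac12]$.
- **Random subsets.** $\lambda d$ is uniform on $\{0,\dots,d\}$, and $M$ indicates a uniform subset of that size. This is the scheme of Oh and Yun (2024).

**Models and loss.** A model is a function $R(x)=\sum_i\phi_i(x_i)$. Each $\phi_i$ belongs to a vector space $\mathcal F$ containing the affine functions. If $\mathcal F$ contains nothing else, we have logistic regression, and we always make this choice when the mask is not binary. The model assigns probability $1/(1+e^{-2R})$ to the class $+1$. Up to an additive $\log 2$, its cross-entropy on mixed data is
$$\ell(R)=\mathbb E\big[\log\cosh R(Z)-T\,R(Z)\big].$$

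## 3 Main Theoretical Results

Complete proofs are given in Appendix A.

### 3.1 The Minimum Variance Principle With Masks

**Definition 3.1 (Shortcut Distribution).** Fix a nonempty set $\mathcal L\subseteq[d]$ of $s$ pixels, with complement $\mathcal H$, and any $\gamma\ne0$. The label $Y$ is uniform on $\{\pm1\}$. For $i\in\mathcal L$ we set $X_i=\gamma Y$. Given $Y$, the pixels in $\mathcal H$ are independent with a common law $\nu_Y$, under which every function in $\mathcal F$ is integrable.

For a pixel $X_i\sim\nu_Y$ and $\phi\in\mathcal F$, write $\phi(X_i)=b(\phi)+a(\phi)Y+\xi(\phi)$, where $a(\phi),b(\phi)$ are numbers and $\mathbb E[\xi(\phi)\mid Y]=0$.

**Assumption 3.2.** There is $\sigma\ge1$ such that:

1. some $\phi_0\in\mathcal F$ has $a(\phi_0)=1$ and $\mathbb E\,\xi(\phi_0)^2\le\sigma^2$;
2. every $\phi\in\mathcal F$ has $\mathbb E|\xi(\phi)|\ge\sigma|a(\phi)|/K$;
3. $v:=\sigma^2/d$ is at most a small constant $v_0$.

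We make this assumption from now on. It says that $\sigma$ is, up to a constant, the best noise-to-signal ratio available from one ordinary pixel. Thus $v$ is the variance obtained by averaging over an image.

Conditions 1 and 2 hold for logistic regression when $X_i=Y\pm\sigma$ with independent fair signs. They also hold when $\mathcal F$ consists of *all* integrable functions and $X_i-Y$ is independent Laplace noise of variance $\sigma^2\ge25$. In that case $|\mathbb E[Y\mid X_i]|\le\sqrt2/\sigma$, so
$$|a|=\big|\mathbb E[Y(\phi(X_i)-b)]\big|\le(\sqrt2/\sigma)\,(|a|+\mathbb E|\xi|),$$
which gives $\mathbb E|\xi|\ge\sigma|a|/2$.

For $\delta\in[0,1]$, call $R$ *$\delta$-optimal* if $\ell(R)\le\inf\ell+\delta v$. We measure its reliance on $\mathcal L$ by the share of the mean margin that $\mathcal L$ supplies:
$$\rho(R)=\frac{\sum_{i\in\mathcal L}a_i}{\sum_{i=1}^da_i},\qquad a_i=\mathbb E[Y\phi_i(X_i)].$$
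The denominator is at least $\frac12$ for every $\delta$-optimal model, by (A.3) below. The role of the variance of $\mathcal L$ is played by its *discrepancy*
$$D(\mathcal L)=\min\Big\{\mathbb E\Big(\sum_{i\in\mathcal L}\mu_iM_i-\lambda\Big)^2:\ \mu\in\mathbb R^{\mathcal L},\ \sum_{i\in\mathcal L}\mu_i=1\Big\}.$$

**Theorem 3.3.** *For every regular scheme, every $\delta$-optimal model satisfies*
$$|1-\rho(R)|\le C\sqrt{D(\mathcal L)/v+\delta}.$$

**Proof Sketch.** The Jensen gap has two sources, pixel noise and error in measuring the mask. A model using only $\mathcal L$ pays $O(D(\mathcal L))$. A model that draws a share $\alpha$ from $\mathcal H$ pays $\Omega(\alpha^2v)$.

For Mixup, $D(\mathcal L)=0$, and we recover the zero variance case of the theorem of Chidambaram and Ge. No other scheme has this property for every $\mathcal L$.

**Proposition 3.4.** *Consider logistic regression with weight vector $w$, data with $X_i=Y\pm\sigma$ on $\mathcal H$, and a regular scheme with $\lambda=\bar M$. A minimizer with $w_{\mathcal H}=0$ exists if and only if $D(\mathcal L)=0$. In particular, one exists for every single pixel $\mathcal L$ if and only if the scheme is Mixup.*

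For $s=1$, this distribution meets all the data assumptions of their Mixup theorem, so the failure is due to the mask alone.

### 3.2 Sharp Thresholds

Define
$$s^*_{\rm square}=\sqrt{\frac{\log(1/v)}{v}},\qquad s^*_{\rm disc}=v^{-2/3},\qquad s^*_{\rm subset}=\frac1v.$$
Our main result is that a zero variance feature much smaller than this is almost ignored, wherever it is placed and whatever its magnitude $\gamma$.

**Theorem 3.5 (Lower Bounds).** *Consider squares, discs or random subsets, and let $s^*$ be the corresponding threshold. For every $\mathcal L$ of size $s\le s^*$, every $1$-optimal model satisfies*
$$|\rho(R)|\le C\sqrt{s/s^*}.$$

**Proof Sketch.** A lower bound on $D(\mathcal L)$ is not enough, for two reasons. The model can use noisy pixels to correct the errors of $\mathcal L$, and cross-entropy penalizes large errors only linearly. We construct a function $\psi$ that equals one on $\mathcal L$ and has small mass, and we express it as an average of masks with bounded coefficients. The small mass limits what the noisy pixels can correct. The bound on the coefficients handles large errors. For squares, averaging over logarithmically many aspect ratios in the construction of $\psi$ gains the factor $\sqrt{\log(1/v)}$.

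**Theorem 3.6 (Matching Constructions).** *Consider any of the following cases:*

1. *squares, with $s^*=s^*_{\rm square}$;*
2. *any regular scheme of bounded perimeter, with $s^*=s^*_{\rm disc}$;*
3. *any regular scheme, with $s^*=s^*_{\rm subset}$.*

*For each integer $s\in[s^*,d]$ there is an $\mathcal L$ of size $s$ for which every $\delta$-optimal model satisfies*
$$|1-\rho(R)|\le C\sqrt{s^*/s+\sigma^{-2}+\delta}.$$

**Proof Sketch.** Apply Theorem 3.3 to a Fibonacci lattice, a jittered grid, and independent random pixels, respectively.

These bounds determine test performance when the features disagree. Let $\operatorname{err}(R)$ be the classification error when the shortcut is reversed, so that $X_i=-\gamma Y$ on $\mathcal L$. This is the binary analogue of the permuted background colors used by Chidambaram and Ge.

**Corollary 3.7.** *Suppose $\sigma\ge C$ and $\delta\le c$. For each of the three schemes:*

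- *if $s\le cs^*$, then for every $\mathcal L$ of size $s$, all $\delta$-optimal models have $\operatorname{err}(R)\le C\sqrt v$;*
- *if $Cs^*\le s\le d$, then for some $\mathcal L$ of size $s$, all $\delta$-optimal models have $\operatorname{err}(R)\ge1-C\sqrt v$.*

A localized feature, such as a watermark, must be far larger.

**Proposition 3.8.** *Under square masks, suppose that the pixel centers of $\mathcal L$ lie in an axis-parallel square of side $h\in[v^{1/4},\frac14]$. Then every $1$-optimal model satisfies $|\rho(R)|\le Ch$.*

**Comparisons to existing results.** Chidambaram and Ge obtain complete reliance on the minimum variance feature. Oh and Yun (2024) obtain nearly even reliance on all patches. In our model, a small share and an almost complete share for $\mathcal L$ both occur under the same augmentation, and we locate the transition. Oh and Yun work with a constant number of patches and note that their conclusion does not depend on the choice between boxes and subsets. As the resolution grows, our thresholds for these two choices differ almost quadratically. Unlike their results, ours concern the population loss and do not address training dynamics. Unlike the expansion of Park et al. (2022), they involve no approximation of that loss.

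## 4 Conclusion

The minimum variance principle extends to masked mixing once a feature is also charged for its error in measuring the mask. This charge vanishes for all features only under Mixup. For squares, discs and random subsets, it gives tight thresholds on the size of a shortcut.

The results have three limits. Clipped CutMix boxes favor central pixels and so fall outside Definition 2.1. Models with interactions between pixels can measure a mask in other ways, and we make no claim about their thresholds. Finally, a small share protects against reversing the shortcut, but not against replacing it with values much larger than $\gamma$.

## A Omitted Proofs

### A.1 Helper Lemmas

**Regularity of the three schemes.** A curve of length at most $P$, where $P\ge1$, splits into $\lceil Pm\rceil$ arcs of length at most $1/m$. Hence
$$\text{only } O(Pm)\text{ cells of the } m\times m \text{ grid lie within distance } 1/m \text{ of the curve.}\tag{A.1}$$
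A pixel that misses $\partial B$ lies inside or outside $B$. Taking $m=n$ and $P=4$ therefore gives $|\bar M-\lambda|=O(1/n)$ for squares and discs. For subsets, $\bar M=\lambda$. The first condition of Definition 2.1 follows from translation or permutation invariance. The third follows because $\lambda$ is uniform on $[0,1]$, on $[0,\pi/4]$, or on $\{0,1/d,\dots,1\}$ with $d\ge1/v_0$.

**Decomposing the logit.** For a model $R$, write $\phi_i(X_i)=b_i+a_iY+\xi_i$ with $\mathbb E[\xi_i\mid Y]=0$, so that $\xi_i=0$ on $\mathcal L$. Define $\xi_i'$ in the same way from $(X',Y')$. Put
$$A=\sum_ia_i,\quad b=\sum_ib_i,\quad \Delta=\sum_ia_i(M_i-\lambda),\quad W=\sum_i\big(M_i\xi_i+(1-M_i)\xi_i'\big).$$
Since the mask is binary or $\phi_i$ is affine, $\phi_i(Z_i)=M_i\phi_i(X_i)+(1-M_i)\phi_i(X_i')$. Therefore
$$R(Z)=b+AT+N,\qquad N=(Y-Y')\Delta+W,\qquad \mathbb E[N\mid\lambda,Y,Y']=0.\tag{A.2}$$
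Let $\Phi(A,b)=\mathbb E\log\cosh(b+AT)-A\,\mathbb ET^2$ be the loss with $N$ removed, and let $\mathcal E(R)=\ell(R)-\inf\Phi$. By Jensen's inequality, $\ell(R)\ge\Phi(A,b)$, so $\mathcal E(R)\ge0$.

**Lemma A.1.** *For a regular scheme, $\Phi$ has a unique minimizer $(A^*,0)$, and $1\le A^*\le C$. If $\varepsilon=\mathcal E(R)\le1$, then:*

1. $|A-A^*|+|b|\le C\sqrt\varepsilon$;
2. $\mathbb E|\sum_i\xi_i|+\sigma\|a_{\mathcal H}\|\le C\sqrt\varepsilon$;
3. $|\mathbb E[Q\Delta]|\le C(\sqrt\varepsilon\,\|Q\|_2+\varepsilon\|Q\|_\infty)$ *for every bounded random variable $Q$.*

*Conversely, for every $\mu\in\mathbb R^d$ with $\sum_i\mu_i=1$, some model has*
$$\mathcal E\le C\Big(\mathbb E\big(\textstyle\sum_i\mu_iM_i-\lambda\big)^2+\sigma^2\|\mu_{\mathcal H}\|^2\Big).$$

*Proof.* The variable $T$ is symmetric, with $|T|\le1$ and $\mathbb ET^2\ge\frac12$. Thus $\mathbb E|b+AT|\ge\max(|b|,|A|\,\mathbb E|T|)$. Using $\log\cosh z\ge|z|-\log2$ and regularity,
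$$\Phi(A,b)\ge\max\big(|A|/K,\ |b|-|A|\big)-\log2.$$
On the convex set $\{\Phi\le1\}$ we therefore have $|A|+|b|\le K_1:=4K+2$, and so $\nabla^2\Phi\succeq\frac12\operatorname{sech}^2(K_1)I$. Since $\Phi(0,0)=0$, there is a unique minimizer. It has $b=0$ because $\Phi$ is even in $b$. Stationarity gives $\mathbb E[T\tanh(A^*T)]=\mathbb ET^2$, which forces $A^*\ge1$.

Let $\operatorname{Hub}(x)$ equal $x^2/2$ for $|x|\le1$ and $|x|-\frac12$ otherwise. For $|z|\le K_1$ and all $x$, Taylor's formula with integral remainder gives
$$\operatorname{sech}^2(K_1+1)\operatorname{Hub}(x)\le\log\cosh(z+x)-\log\cosh z-x\tanh z\le x^2/2.$$
If $\varepsilon\le1$, then $\Phi(A,b)\le1$, so we may take $z=b+AT$ and $x=N$. The terms linear in $N$ have mean zero by (A.2). Hence
$$\varepsilon\ge c\big((A-A^*)^2+b^2+\mathbb E\operatorname{Hub}(N)\big),$$
which proves part 1.

We have $(Y-Y')\Delta=\mathbb E[N\mid\lambda,M,Y,Y']$. Since $\operatorname{Hub}$ is convex and $\Delta$ is independent of the labels,
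$$\mathbb E\operatorname{Hub}(\Delta)\le\tfrac12\mathbb E\operatorname{Hub}(2\Delta)\le\mathbb E\operatorname{Hub}(N)\le C\varepsilon.$$
Part 3 follows by using Cauchy–Schwarz on $\{|\Delta|\le1\}$ and $|\Delta|\le2\operatorname{Hub}(\Delta)$ on its complement.

The same split gives $\mathbb E|N|\le C\sqrt\varepsilon$, and so $\mathbb E|W|\le2\mathbb E|N|\le C\sqrt\varepsilon$. Each of $\sum_iM_i\xi_i$ and $\sum_i(1-M_i)\xi_i'$ is a conditional expectation of $W$. The latter has the same law as $\sum_i(1-M_i)\xi_i$. Thus $\mathbb E|\sum_i\xi_i|\le2\mathbb E|W|$. Given $Y$, the $\xi_i$ are independent and centered. Symmetrization, Khintchine's inequality, Jensen's inequality and Assumption 3.2 now give
$$\mathbb E\Big|\sum_i\xi_i\Big|\ge c\,\mathbb E\Big(\sum_i\xi_i^2\Big)^{1/2}\ge c\Big(\sum_i(\mathbb E|\xi_i|)^2\Big)^{1/2}\ge c\,\sigma\|a_{\mathcal H}\|.$$
This proves part 2.

For the converse, take $\phi_i(x)=A^*\mu_ix/\gamma$ on $\mathcal L$ and $\phi_i=A^*\mu_i(\phi_0-b(\phi_0))$ on $\mathcal H$. Then $(A,b)=(A^*,0)$, and the upper Taylor bound gives $\mathcal E\le\frac12\mathbb EN^2=\mathbb E\Delta^2+\frac12\mathbb EW^2$. Here $\Delta=A^*(\sum_i\mu_iM_i-\lambda)$ and $\mathbb EW^2\le(A^*\sigma)^2\|\mu_{\mathcal H}\|^2$. ∎

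Taking $\mu_i=1/d$ shows that $\inf\mathcal E\le C(K/d+v)\le Cv$. For $v_0$ small enough, every $1$-optimal model therefore satisfies
$$\mathcal E(R)\le Cv\le1,\qquad A\ge\tfrac12,\qquad \|a_{\mathcal H}\|\le\frac C{\sqrt d},\qquad |b|+\mathbb E\Big|\sum_i\xi_i\Big|\le C\sqrt v.\tag{A.3}$$

**Lemma A.2 (Certificates).** *Fix a regular scheme. Let $\psi\in[0,1]^d$ equal one on $\mathcal L$. Suppose that a number $t\ge0$ and a bounded random variable $Q$ satisfy*
$$\mathbb E[Q(M_i-\lambda)]=\psi_i-t\quad\text{for all }i.\tag{A.4}$$
*Then every $1$-optimal model has*
$$|\rho(R)|\le C\Big(t+\sqrt{\bar\psi}+\sqrt v\,\|Q\|_2+v\|Q\|_\infty\Big).$$

*Proof.* Multiplying (A.4) by $a_i$ and summing gives
$$\sum_{i\in\mathcal L}a_i=\mathbb E[Q\Delta]+tA-\sum_{i\in\mathcal H}a_i\psi_i.$$
By (A.3), the last sum has absolute value at most $\|a_{\mathcal H}\|(d\bar\psi)^{1/2}\le C\bar\psi^{1/2}$. Bound $\mathbb E[Q\Delta]$ by Lemma A.1, and divide by $A\ge\frac12$. ∎

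**Lemma A.3 (Representation by Squares).** *Let $\psi:\mathbb T^2\to\mathbb R$ be a finite sum of products $f(x_1)g(x_2)$ of Lipschitz functions. For the square scheme there is a $Q=Q(u,r)$ satisfying (A.4) with $\psi_i=\psi(p_i)$ and $t=\int\psi$, such that*
$$\|Q\|_q\le C\big(\|\partial_1\partial_2\psi\|_q+\|\partial_1\psi\|_q+\|\partial_2\psi\|_q\big),\qquad q\in\{2,\infty\}.$$

*Proof.* Define
$$G(x)=\partial_1\partial_2\psi(x)-\frac12\int_0^1\partial_1\partial_2\psi\big(x+(z,z)\big)\,dz,$$
and let $G_1(x_1)=\int\partial_1\psi\,dx_2$ and $G_2(x_2)=\int\partial_2\psi\,dx_1$. Set
$$Q(u,r)=\frac{1[r\ge\frac12]}{2r}\Big(G(u)+G\big(u+(r,r)\big)+\frac1r\sum_{l=1}^2\big(G_l(u_l)-G_l(u_l+r)\big)\Big).$$
The norm bounds hold because translation and averaging do not increase $L^q$ norms. The functions $G,G_1,G_2$ have mean zero, so $\mathbb E[Q\lambda]=0$. It remains to show that $\mathbb E[Q\,1_B(p)]=\psi(p)-t$. Both sides are continuous in $p$, so we compare Fourier coefficients. The factor $1/(2r)$ cancels the density of $r$, and for an integer $k\ne0$,
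$$\int_{\mathbb T}e(kx)\,1\big[y\in x+[0,r)\big]\,dx=e(ky)\,\frac{1-e(-kr)}{2\pi\mathrm ik}.$$

The coefficients of $G$ are
$$\hat G(k)=\frac{(2\pi\mathrm ik_1)(2\pi\mathrm ik_2)\,\hat\psi(k)}{1+1[k_1+k_2=0]},$$
which vanish unless $k_1k_2\ne0$. For such $k$, put $\omega(r)=(1-e(-k_1r))(1-e(-k_2r))$. The two $G$ terms contribute the coefficient
$$\frac{\hat G(k)}{(2\pi\mathrm ik_1)(2\pi\mathrm ik_2)}\int_{1/2}^1\big(\omega(r)+\omega(1-r)\big)\,dr=\hat\psi(k),$$
since $\int_0^1\omega=1+1[k_1+k_2=0]$.

In the $G_1$ term, integration over $u_2$ cancels the factor $1/r$. At frequency $(k_1,0)\ne0$ this term contributes
$$\frac{\hat G_1(k_1)}{2\pi\mathrm ik_1}\int_{1/2}^1|1-e(k_1r)|^2\,dr=\hat\psi(k_1,0).$$
The $G_2$ term is symmetric. Every nonzero frequency of $\psi$ is thus reproduced, and the constant term is zero. ∎

### A.2 Proofs for Section 3.1

**Proof of Theorem 3.3.** Apply the converse in Lemma A.1 to the weights attaining $D(\mathcal L)$. A $\delta$-optimal model then has $\varepsilon=\mathcal E(R)\le CD(\mathcal L)+\delta v$. By (A.3), also $\varepsilon\le1$ and $A\ge\frac12$. Part 2 of the lemma gives
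$$|1-\rho(R)|=\frac{|\sum_{i\in\mathcal H}a_i|}{A}\le2\sqrt d\,\|a_{\mathcal H}\|\le C\sqrt{\varepsilon/v}.\qquad∎$$

**Proof of Proposition 3.4.** If $D(\mathcal L)=0$, the model constructed in Lemma A.1 has $\mathcal E=0$ and $w_{\mathcal H}=0$.

Conversely, let $R$ be a minimizer with $w_{\mathcal H}=0$, and put $S_i=M_iY+(1-M_i)Y'$. Since $R(Z)$ does not depend on the pixel noise, stationarity in $w_i$ gives
$$\mathbb E[(\tanh R(Z)-T)S_i]=0\quad\text{for every }i\in[d].$$
Both $T=\bar S$ and $N=\sum_ia_iS_i-AT$ are linear combinations of the $S_i$. Hence $\mathbb E[(\tanh R(Z)-T)N]=0$. By (A.2), also $\mathbb E[(\tanh(b+AT)-T)N]=0$. Subtracting,
$$\mathbb E\big[(\tanh(b+AT+N)-\tanh(b+AT))\,N\big]=0.$$
As $\tanh$ is strictly increasing, $N=0$ almost surely, and so $\Delta=0$ almost surely.

If $A=0$, then $R(Z)=b$ and $0=\mathbb E[(\tanh b-T)T]=-\mathbb ET^2$, which is false. So the weights $\mu_i=a_i/A$ show that $D(\mathcal L)=0$. Finally, $D(\{i\})=0$ means exactly that $M_i=\lambda$ almost surely. ∎

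### A.3 Proofs for Section 3.2

**Proof of Theorem 3.5.** Let $\theta=s/s^*\le1$. By Lemma A.2, it suffices to find a certificate with
$$t+\bar\psi\le C\theta,\qquad \|Q\|_2^2\le C\theta/v,\qquad \|Q\|_\infty\le C\sqrt\theta/v.\tag{A.5}$$
We use repeatedly that $n\ge v^{-1/2}$.

*Random subsets.* Here $\mathbb E(M_i-\lambda)^2=\mathbb E\lambda(1-\lambda)=(d-1)/(6d)$. Exchangeability and $\sum_i(M_i-\lambda)=0$ give
$$\mathbb E(M_i-\lambda)(M_j-\lambda)=\tfrac16\big(1[i=j]-1/d\big).$$
Thus $Q=6\sum_{j\in\mathcal L}(M_j-\lambda)$ satisfies (A.4) with $\psi=1_{\mathcal L}$ and $t=\bar\psi=s/d\le\theta$. Both $\|Q\|_2^2$ and $\|Q\|_\infty$ are at most $6s=6\theta/v$.

*Discs.* At $k\in\mathbb Z^2\setminus\{0\}$, the centered disc of radius $r$ has Fourier coefficient $\beta_r(k)=rJ_1(2\pi r\|k\|)/\|k\|$. The Bessel function satisfies $|J_1(z)|\le Cz^{-1/2}$ and
$$J_1(z)=\sqrt{2/(\pi z)}\cos(z-3\pi/4)+O(z^{-3/2})\quad(z\to\infty).$$
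Let $\kappa_k=\mathbb E\beta_r(k)^2$. Each $\kappa_k$ is positive, and the asymptotic formula gives $\|k\|^3\kappa_k\to1/(6\pi^2)$. Consequently
$$|\beta_r(k)|\le C\|k\|^{-3/2},\qquad \kappa_k\ge c\|k\|^{-3}.$$

Put $h=v^{1/3}\ge1/n$, so that $\theta=sh^2$. Let $U$ be the union of the discs of radius $h$ around the pixel centers of $\mathcal L$. Fix a smooth probability density $\chi$ supported in the unit disc, and let $\psi$ be the convolution of $1_U$ with $h^{-2}\chi(\cdot/h)$. Then $0\le\psi\le1$, $\psi=1$ on $\mathcal L$, and $t=\int\psi=\operatorname{area}(U)\le\pi\theta$. The support of $\psi$ contains at most $s(4hn+1)^2$ pixel centers, so $\bar\psi\le25\theta$.

Define the real random variable
$$Q(u,r)=\sum_{k\ne0}\frac{\hat\psi(k)\beta_r(k)}{\kappa_k}\,e(k\cdot u).$$
The series converges absolutely because $\psi$ is smooth. We have $\mathbb E[Q\mid r]=0$ and $\int e(k\cdot u)1_B(p)\,du=\beta_r(k)e(k\cdot p)$, which give (A.4).

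Now $\hat\psi(k)=\hat1_U(k)\hat\chi(hk)$, and $\hat\chi$ decays rapidly. Parseval's identity and Cauchy–Schwarz give
$$\|Q\|_2^2=\sum_{k\ne0}\frac{|\hat\psi(k)|^2}{\kappa_k}\le C\operatorname{area}(U)\sup_k\|k\|^3|\hat\chi(hk)|^2\le C\theta h^{-3},$$
$$\|Q\|_\infty\le C\operatorname{area}(U)^{1/2}\Big(\sum_k\|k\|^3|\hat\chi(hk)|^2\Big)^{1/2}\le C\sqrt\theta\,h^{-5/2}.$$
Since $h^3=v\le1$, this proves (A.5).

*Squares.* Choose the integer $m$ with $s^*\le2^m<2s^*$, and let $J$ be the set of integers in $[m/3,2m/3]$. For small $v_0$ we have $m\ge6$, $|J|\ge cm$, and $2^{2m/3}\le v^{-1/2}\le n$.

For a multiple $x$ of $2^{-j}$ in $\mathbb T$, define the hat function $\Lambda_{j,x}(z)=(1-2^j\operatorname{dist}(z,x))_+$. For $j\in J$, partition $\mathbb T^2$ into half-open cells of size $2^{-j}\times2^{-(m-j)}$. Let $V_j$ be the set of corners of cells containing a pixel center of $\mathcal L$, so that $|V_j|\le4s$. Put
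$$\psi^{(j)}(z_1,z_2)=\sum_{(x,y)\in V_j}\Lambda_{j,x}(z_1)\Lambda_{m-j,y}(z_2),\qquad \psi=\frac1{|J|}\sum_{j\in J}\psi^{(j)}.$$
Each $\psi^{(j)}$ is the bilinear interpolant of the indicator of $V_j$. Thus $0\le\psi\le1$ and $\psi=1$ on $\mathcal L$.

Each product of hats is supported on area $4\cdot2^{-m}$, and its support contains at most $9d\,2^{-m}$ pixel centers. Since $s2^{-m}\le\theta$, each $\psi^{(j)}$ is supported on area at most $16\theta$, and $t+\bar\psi\le C\theta$. Bilinear interpolation of values in $\{0,1\}$ also gives, for $l=1,2$,
$$\|\partial_l\psi\|_\infty\le2^{2m/3},\qquad \|\partial_l\psi\|_2^2\le16\theta\,2^{4m/3},\qquad \|\partial_1\partial_2\psi\|_\infty\le2^{m+1}.$$

We next show that the mixed derivatives at different aspect ratios are almost orthogonal. Let $j\le j'$. Every node at scale $j$ is a node at scale $j'$, so integrating over the two halves of the coarser hat gives
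$$\int\Lambda_{j,x}'\Lambda_{j',x'}'=2^j\big(2\cdot1[x'=x]-1[x'=x+2^{-j}]-1[x'=x-2^{-j}]\big).$$
The absolute values sum to at most $4\cdot2^j$, whether we sum over $x$ or over $x'$. Apply this in the first coordinate, where the coarser scale is $j$, and in the second, where it is $m-j'$. Summing over $V_{j'}$ and then over $V_j$,
$$\big|\langle\partial_1\partial_2\psi^{(j)},\partial_1\partial_2\psi^{(j')}\rangle\big|\le4s\,(4\cdot2^j)(4\cdot2^{m-j'})=64s\,2^{m-|j-j'|}.$$
It follows that
$$\|\partial_1\partial_2\psi\|_2^2\le\frac{192\,s\,2^m}{|J|}\le\frac{C\theta\,4^m}{m}.$$

Lemma A.3 now supplies $Q$. Because $4^m\le4\log(1/v)/v$ and $m\ge c\log(1/v)$,
$$\|Q\|_2^2\le C\theta\,4^m/m\le C\theta/v.$$
Because $s\ge1$,
$$v\|Q\|_\infty\le Cvs^*=C\log(1/v)/s^*\le C/\sqrt{s^*}\le C\sqrt\theta.$$
This proves (A.5). ∎

**Proof of Theorem 3.6.** By Theorem 3.3, it suffices to obtain $D(\mathcal L)\le C(vs^*/s+1/d)$. Adding pixels cannot increase $D$, and repeated pixels can be merged by adding their weights. We may therefore use any list of at most $s$ pixels with equal weights.

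*Case 3.* Draw $s$ independent uniform pixels. Given the mask, their average mask value has mean $\bar M$ and variance at most $1/(4s)$. Some draw therefore has $D(\mathcal L)\le1/(4s)+K/d$. Here $vs^*=1$.

*Case 2.* Let $m=\lfloor\sqrt s\rfloor\le n$. Draw an independent uniform point from each cell of the $m\times m$ grid, and take the pixel containing it. Given $B$, the average mask value has mean $\bar M$. Each point is within $1/m$ of its pixel center, so only cells within $1/m$ of $\partial B$ contribute variance. By (A.1), the variance is at most $Cm/m^4$. Some draw therefore has $D(\mathcal L)\le C(s^{-3/2}+1/d)$. Finally, $s^{-3/2}=v(s^*/s)^{3/2}\le vs^*/s$.

*Case 1.* Let $q\ge s/2$ be the largest Fibonacci number not exceeding $s$, and let $q'$ be its predecessor. We use the classical estimate (Bakhvalov, 1959; see Dũng et al., 2018, Chapter 8)
$$\sum_{\substack{k\in\mathbb Z^2\setminus\{0\}\\ k_1+q'k_2\equiv0\ (\mathrm{mod}\ q)}}\frac1{\max(1,|k_1|)^2\max(1,|k_2|)^2}\le\frac{C\log q}{q^2}.\tag{A.6}$$
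Let $\mu$ be the uniform measure on the points $(j/q,jq'/q)\in\mathbb T^2$, $0\le j<q$. At $k\neq0$, its Fourier coefficient is one if $k$ appears in (A.6) and zero otherwise. The Fourier coefficients of a square have modulus at most $1/(\max(1,|k_1|)\max(1,|k_2|))$. Parseval's identity in $u$ gives $\mathbb E(\mu(B)-\lambda)^2\le C\log q/q^2$.

Now move each point to the center of its pixel. Membership in $B$ can change only within four axis-parallel strips of width $1/n$. Since $\gcd(q,q')=1$, each coordinate of the points runs once through the multiples of $1/q$. Each strip therefore has $\mu$-measure at most $1/n+1/q$, and
$$D(\mathcal L)\le C\big(\log s/s^2+1/d\big).$$
Since $e\le s^*\le\min(s,1/v)$, we have $\log s/s\le\log s^*/s^*\le\log(1/v)/s^*=vs^*$. This gives the required bound. ∎

**Proof of Corollary 3.7.** On an input with the shortcut reversed, the margin is
$$YR(X)=A\big(1-2\rho(R)\big)+Y\Big(b+\sum_i\xi_i\Big).$$
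Choose the constants so that Theorem 3.5 gives $|\rho|\le\frac14$ in the first case and Theorem 3.6 gives $|1-\rho|\le\frac14$ in the second. As $A\ge\frac12$, the first term is at least $\frac14$ or at most $-\frac14$, respectively. By (A.3) and Markov's inequality, the second term has absolute value less than $\frac14$ except with probability $C\sqrt v$. ∎

**Proof of Proposition 3.8.** Let $\psi$ be a product of two trapezoidal functions. Each equals one on the corresponding side of the given square and falls linearly to zero over a further distance $h$. Since $h\ge1/n$, we have $t+\bar\psi\le Ch^2$. Lemma A.3 gives $\|Q\|_2\le C/h$ and $\|Q\|_\infty\le C/h^2$. By Lemma A.2 and $v\le h^4$,
$$|\rho(R)|\le C\big(h+\sqrt v/h+v/h^2\big)\le Ch.\qquad∎$$
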